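\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\cost}{cost}

\title[Critical read lengths with insertions and deletions]{Critical read lengths for assembling a random string from reads with insertions and deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A uniformly random circular string of length $n$ is observed through reads. A read is a substring of length $\ell\log n$, taken from an unknown random position and passed through a known memoryless channel that deletes letters and may also insert and substitute uniformly random letters. We determine two critical read lengths, at every fixed noise level. Let $I$ be the information rate of the channel on uniform input. If $\ell>1/I$, constant coverage suffices to recover the string in polynomial time, up to $\ep n$ edits and a reordering of $\ep n/\log n$ pieces. If $\ell<1/I$ and $\ep$ is small, this requires coverage $n^{\Omega(1)}$. For exact recovery up to rotation, with no limit on running time, the necessary coverage drops from $n^{\Omega(1)}$ to $n^{o(1)}$ as $\ell$ passes $\max\{2,\ell_*\}$. Here $\ell_*$ is a finite constant given by a limiting variational formula.
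\end{abstract}

\maketitle

\section{Introduction}

Fix an alphabet $\Sigma$ with $\sigma\ge2$ letters, and numbers $a,q,s,p\ge0$ with sum $1$ and $p,q>0$. A \textit{trace} of a word $v$ is produced by repeating the following step independently until no letter of $v$ is left. With probability $a$, emit a uniformly random letter (an insertion). With probability $q$, discard the next letter of $v$ (a deletion). With probability $s$, discard it and emit a uniformly random letter (a substitution). With probability $p$, move it to the output (a copy). Thus \texttt{GATTACA} may become \texttt{GTTCCA}. The case $a=s=0$ is the deletion channel. The parameters are known to all algorithms, and all logarithms and entropies are to base $\sigma$.

Chase and Peres \cite{cp} proved that, for the deletion channel, a constant number of traces determine a random string of length $n$ to within edit distance $\ep n$. Their motivation was DNA reconstruction. Each of their traces is a noisy copy of the whole string, whereas a sequencing machine returns traces of short substrings and does not report their positions. We ask how short these substrings can be before a constant number of looks at each letter stops being enough. We also ask how short they can be if the string is to be recovered exactly.

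\begin{definition}
Let $X$ be a uniformly random circular string of length $n$, and let $L=\lfloor\ell\log n\rfloor$ with $\ell>0$ fixed. The \textit{windows} of $X$ are its $n$ substrings of length $L$. A \textit{read} is a trace of a uniformly random window. A sample of $N$ independent reads has \textit{coverage} $NL/n$.
\end{definition}

Constant coverage leaves order $n/\log n$ gaps between the reads even without noise, and the pieces between the gaps cannot be ordered. The notion of approximation has to allow for this.

\begin{definition}
The \textit{edit distance} $d_e$ is the least number of insertions and deletions turning one word into another. A word $\widehat X$ is an \textit{$\ep$-assembly} of $X$ if $X$ can be cut into at most $\ep n/\log n$ arcs whose concatenation, in some order, is within edit distance $\ep n$ of $\widehat X$.
\end{definition}

Let $U$ be uniform in $\Sigma^m$, let $Y$ be a trace of $U$, and put
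$$I=\lim_{m\to\infty}\frac1m\, I(U;Y).$$
The limit exists because this mutual information is subadditive in $m$.

\begin{theorem}\label{approx}
We have $I>0$, and the following hold.
\begin{enumerate}
\item[(a)] If $\ell>1/I$ and $\ep>0$, there is a constant $C$ such that, for all large $n$, a polynomial-time algorithm finds an $\ep$-assembly of $X$ from coverage $C$ with probability at least $1-\ep$.
\item[(b)] If $\ell<1/I$, there are $c,\ep>0$ such that, from coverage at most $n^c$, every algorithm finds an $\ep$-assembly with probability $o(1)$.
\end{enumerate}
\end{theorem}

Exact recovery depends on the worst places in $X$, and different words survive deletions differently. To state its threshold we measure how well the traces of a word stand out among those of random words.

\begin{definition}
For $U$ uniform in $\Sigma^b$, a word $y$ and $\theta>0$, let
$$\beta_b(y,\theta)=\E\min\{1,W_U(y)/\theta\},$$
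where $W_v(y)$ is the probability that a trace of $v$ equals $y$. The \textit{visibility} of $v\in\Sigma^b$ is $\vis(v)=-\E\log\beta_b(Y,W_v(Y))$, where $Y$ is a trace of $v$. If $V$ is a random word in $\Sigma^b$ and $V_0$ is its prefix or its suffix of a fixed length $k\in[0,b]$, let
$$\cost(V,V_0)=k-\tfrac12H(V_0)+2\big(b-k-H(V\mid V_0)\big).$$
Finally, let
\begin{equation}\label{ellstar}
\ell_*=\limsup_{b\to\infty}\ \sup_{V,V_0}\ \frac{b}{\max\{\E\vis(V),\ \cost(V,V_0)\}}.
\end{equation}
\end{definition}

\begin{theorem}\label{exact}
We have $\ell_*<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $\ell>\max\{2,\ell_*\}$, then coverage $\exp((\log n)^{0.97})$ suffices to recover $X$ exactly, up to rotation, with probability $1-o(1)$.
\item[(b)] If $\ell<\max\{2,\ell_*\}$, there is $c>0$ such that, from coverage at most $n^c$, every algorithm recovers $X$ up to rotation with probability $o(1)$.
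\end{enumerate}
\end{theorem}

Without noise the critical value for exact recovery is $2$. In Section \ref{dna} we deduce that it is still $2$ for the deletion channel on four letters with $q\le0.17$.

The algorithm of Theorem \ref{exact}(a) is not efficient, and we have not optimized the exponent $0.97$. We have no closed form for $I$ or $\ell_*$, and we make no claim at the critical values themselves.

\section{Related Work}

The noiseless threshold $2\log n$ is due to Dyer, Frieze, and Suen \cite{dfs}. Its cause is the interleaved repeats of Ukkonen \cite{ukkonen}. Motahari, Bresler, and Tse \cite{mbt} found the coverage needed above it, and Bresler, Bresler, and Tse \cite{bbt} described assembly in terms of repeats being bridged by reads. Lemma \ref{determined} is a version of their analysis of greedy assembly.

The closest earlier result is that of Motahari, Ramchandran, Tse, and Ma \cite{mrtm}. They treat noise without insertions or deletions, and show that below a certain noise level the reads can be laid out correctly at the noiseless threshold. Like them, we first clean up short words and then assemble. Lam, Khalak, and Tse \cite{lkt} design assemblers for noisy reads, with an analysis centered on substitutions. Ganguly, Mossel, and R\'acz \cite{gmr} allow an adversary to edit an $\ep$ fraction of each read. From logarithmic coverage they reach edit distance $O(\ep n)$, so the error of the output is comparable to that of the reads. We know of no earlier determination of a critical read length for a channel with deletions. For the different problem in which the string is a codeword and the noise consists of substitutions, see Liu and Raviv \cite{lr}.

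For traces of the whole string, the average case was studied in \cite{hppz} and its approximate version in \cite{cp,cdlss2}. Recent work shows that the worst case needs superpolynomially many traces \cite{openai} and that quasipolynomially many suffice \cite{bvw}. Information rates of such channels go back to Dobrushin \cite{dobrushin}. For the binary deletion channel, $I>0$ is a theorem of Jeong and Pernice \cite{jp}.

We use none of these theorems in the proofs, but we borrow several ideas. Alignment by correlations at nested scales comes from \cite{cp,hppz}. Lemma \ref{estimator} combines the generating functions of \cite{dos,np} with the duality argument of Moitra and Saks \cite{ms}; substring estimators for the deletion channel appear in \cite{cdlss1}. Aperiodic substrings serve as landmarks in \cite{robson,chase}. The proof of Theorem \ref{approx}(b) is a soft covering argument \cite{hv}.

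\section{Notation}

Constants $C,c>0$ may change from line to line. Unless we say otherwise, they depend on the channel and on parameters already fixed, but not on $n$. Lengths tending to infinity are assumed large. Running times count arithmetic operations at unit cost.

We write $u(i,j]=u_{i+1}\cdots u_j$. Substrings are contiguous. The \textit{$d$-neighborhood} of a set of words is taken in edit distance. The letter $U$ always denotes a uniformly random word. For a function $f$ on words, let
$$\overline f(v)=\sum_yW_v(y)f(y).$$

A \textit{record} is a list of channel operations, with the letters they consume and emit, that does not end in an insertion. Its weight is the product of the corresponding factors $a/\sigma,q,s/\sigma,p$, and $W_v(y)$ is the total weight of the records that consume $v$ and emit $y$.

A trace of $uv$ is the concatenation of independent traces of $u$ and $v$. So the length of a trace of $v$ is a sum of $|v|$ i.i.d.\ variables with exponential tails and mean $\mu=(1-q)/(1-a)$. Given its length, a trace of $U$ is uniform. Hence, if $v\in\Sigma^b$ and $W_v(y)>0$,
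\begin{equation}\label{range}
\max\{0,\log(\sigma^{|y|}W_v(y))\}\le-\log\beta_b(y,W_v(y))\le b.
\end{equation}
The upper bound comes from the event $U=v$.

\section{Sketch of Argument}

There are only polynomially many words of length $L$, so we can examine them one at a time and ask whether the reads support each. If a word has visibility above $\log n$, few windows produce traces like its own. What remains is to tell it apart from those few.

For this we use an identity that cuts the unseen source of a trace into pieces, in expectation, by operating on the trace alone (Section \ref{estimators}). It gives estimators for the event that a piece equals a given word. We build two tests from them.

The approximate test follows a candidate word along a trace and checks a short piece at each step. It rejects every distant source with exponentially high probability. Therefore a constant number of supporting reads is convincing, even after a union bound over all candidates.

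The exact test checks only $o(L)$ letters of the candidate and the distances between them. It uses the rest of the trace to filter out other windows. It applies to atypical words too, and it reveals every visible window of $X$, apart from a few letters at the ends.

The visible windows determine $X$ unless some word occurs twice with no visible window bridging either copy. The cost in \eqref{ellstar} measures how rare this is: $V_0$ models the repeated word, and the rest of $V$ models its four flanks. Below the threshold such repeats exist, and rearranging $X$ at them barely changes the law of a read.

\section{Three Estimates}

\begin{lemma}\label{split}
Cut $v\in\Sigma^m$ into at most $j$ pieces $v_i$, where $j\le m$. Let $Y_i$ be independent traces of the pieces and $Y$ their concatenation. With probability at least $1-2^{-j}-e^{-cm}$,
$$\prod_iW_{v_i}(Y_i)\le W_v(Y)\le(Cm/j)^j\prod_iW_{v_i}(Y_i).$$
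Here $C,c$ depend only on the channel.
\end{lemma}

\begin{proof}
The product divided by $W_v(Y)$ is the conditional probability, given $Y$, of the splitting of $Y$ that occurred. Except with probability $e^{-cm}$ we have $|Y|\le2\mu m$, and then $Y$ has at most $(C'm/j)^j$ splittings. Those of conditional probability below $(2C'm/j)^{-j}$ have total conditional probability at most $2^{-j}$.
\end{proof}

\begin{lemma}\label{density}
Fix $\eta>0$, and let $Y$ be a trace of $U\in\Sigma^m$. Then $|\log(\sigma^{|Y|}W_U(Y))-Im|\le\eta m$ with probability at least $1-e^{-cm}$.
\end{lemma}

\begin{proof}
Cut $U$ into blocks of a large constant length $b$ and one shorter block. For a full block $U_i$, the variable $\log(\sigma^{|Y_i|}W_{U_i}(Y_i))$ has mean $I(U_i;Y_i)-H(|Y_i|)=Ib+o(b)$. Its absolute value is at most $C(b+|Y_i|)$, so it has exponential tails. Apply Chernoff's bound to the sum, and then Lemma \ref{split}, which costs $O(m\log b/b)$.
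\end{proof}

The windows split into $L$ \textit{classes} of $\lfloor n/L\rfloor$ pairwise disjoint windows, and fewer than $L$ further classes of one window each.

\begin{lemma}\label{sums}
Suppose $h:\Sigma^L\to[0,\rho]$ and $n\E h(U)\le\rho$. With probability at least $1-e^{-cL^2}$, the sum of $h$ over the windows of $X$ is at most $L^3\rho$.
\end{lemma}

\begin{proof}
The sum $S$ over one class has independent terms, so $\E e^{S/\rho}\le e^2$. Thus $\PP(S>L^2\rho/2)\le e^{2-L^2/2}$. There are at most $2L$ classes.
\end{proof}

\section{Estimators}\label{estimators}

Regard $W_v$ as the formal sum $\sum_yW_v(y)\,y$. Words are multiplied by concatenation, $1$ is the empty word, and functions on words are extended linearly. Let $\star=\sigma^{-1}\sum_{x\in\Sigma}x$, $p'=p+s$, and $\alpha=p'+aq$. Define
$$\Gamma y=\frac1\alpha\sum_{y=y'xy''}y'(1-a\star)\otimes(q+p'x)y'',$$
where the sum is over the letters $x$ of $y$. Let $\Delta y=\Gamma y+y\otimes1$, and obtain $\Lambda y$ from $\Gamma y$ by concatenating the two factors.

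The coefficients of $\Delta y$ and of $\Lambda y$ have total absolute value at most $C(|y|+1)$. Each term, once concatenated, is within edit distance $2$ of $y$. In each term of $\Delta y$, both words have length at most $|y|$, and their total length is at least $|y|-1$.

\begin{lemma}\label{cut}
For every word $v$,
$$\Delta W_v=\sum_{v=v'v''}W_{v'}\otimes W_{v''}\qquad\text{and}\qquad\Lambda W_v=|v|\,W_v.$$
\end{lemma}

\begin{proof}
All series below converge absolutely. We have $\Gamma(yz)=(\Gamma y)z+y(\Gamma z)$, where left multiplication acts on the left factor and right multiplication on the right factor. For a letter $x$ we have $W_x=Gh$, with $G=(1-a\star)^{-1}$ and $h=q+s\star+px$. Now
\begin{align*}
\alpha\,\Gamma G&=\alpha a\,G(\Gamma\star)G=1\otimes a(q+p'\star)G,\\
\alpha\,G\,\Gamma h&=1\otimes\big(s(q+p'\star)+p(q+p'x)\big)=1\otimes p'h.
\end{align*}
Since $a(q+p'\star)G+p'=\alpha G$, we get $\Gamma W_x=1\otimes W_x$. By the product rule, $\Gamma W_v$ is the sum of $W_{v'}\otimes W_{v''}$ over the $|v|$ factorizations with $v''$ nonempty. Both claims follow.
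\end{proof}

Put $(f\circ g)(y)=(f\otimes g)(\Delta y)$. By Lemma \ref{cut}, $\overline{f\circ g}(v)=\sum_{v=v'v''}\overline f(v')\overline g(v'')$.

\begin{lemma}\label{estimator}
Let $w\in\Sigma^k$ with $k\ge1$, let $0<\eta<1/2$, and let $T=\lceil C(k\log2k+\log(1/\eta))\rceil$, where $C$ is large and depends only on the channel. There is a function $f_w$, bounded by $e^T$ and vanishing on words longer than $T$, such that
$$\sum_{m\ge0}\ \max_{|v|=m}\big|\overline{f_w}(v)-1[v=w]\big|\le\eta.$$
There is also a bounded function $g_w$, depending only on the first $T+1$ letters of its argument, such that $|\overline{g_w}(v)-1[v\text{ begins with }w]|\le\eta$ for all $v$.
\end{lemma}

\begin{proof}
Let $\psi(z)=(q+p'z)/(1-az)$, so that $\E z^{|Y|}=\psi(z)^{|v|}$ for a trace $Y$ of $v$. For $z\in[\frac14,\frac12]$ and a letter $x$, set
$$f^z_x(y)=z^{|y|-1}\Big(\frac{1-az}{p}\sum_t\big(1[y_t=x]-\tfrac1\sigma\big)+\frac{|y|}{\sigma\psi'(z)}\Big).$$
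Only copied letters contribute to the mean of the first term, and the mean of the second is found by differentiating $\psi(z)^{|v|}$. Hence $\overline{f^z_x}(v)$ equals $\psi(z)^{|v|-1}$ times the number of $x$'s in $v$. The product $f^z=f^z_{w_1}\circ\dots\circ f^z_{w_k}$, formed from left to right, therefore satisfies
$$\overline{f^z}(v)=\psi(z)^{|v|-k}\,n_w(v).$$
Here $n_w(v)$ does not depend on $z$, lies in $[0,(|v|+1)^{2k}]$, and equals $1[v=w]$ when $|v|\le k$. By induction on $k$,
$$|f^z(y)|\le(C(|y|+1))^{2k}2^{-|y|}\le(C'k)^{2k}(2/3)^{|y|}.$$

We would like to set $\psi(z)=0$. Let $J=\psi([\frac14,\frac12])\subset(0,1)$, and fix $r\in(\max J,1)$. By the two-constants theorem there is $\omega\in(0,1)$ such that, for every polynomial $P$ and every $\xi\in(0,1)$,
$$|P(0)|\le\Big(\max_J|P|\Big)^{\omega}\Big(\max_{|\zeta|=r}|P|\Big)^{1-\omega}\le\xi^{-C}\max_J|P|+\xi\max_{|\zeta|=r}|P|.$$
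The Hahn--Banach theorem then gives a signed measure $\nu$ on $[\frac14,\frac12]$, of total variation at most $\xi^{-C}$, with $|\int\psi^i\,d\nu-1[i=0]|\le\xi r^i$ for all $i\ge0$.

For the function $\int f^z\,d\nu(z)$, the sum in the lemma is at most $\xi(Ck)^{3k}$. Choose $\xi$ to make this $\eta/2$. On words longer than $T$ this function is at most $c\eta(3/4)^{|y|}$ in absolute value, with $c$ as small as we wish. Setting it to zero there adds at most $c\eta\sum_m\psi(3/4)^m\le\eta/2$ to the error. This defines $f_w$. Finally, take $g_w=f_w\circ\mathbf 1$, where $\mathbf 1$ is the constant function.
\end{proof}

\section{Approximate Test}

We are given a candidate $u\in\Sigma^m$ and a word $y$. The test uses a small constant $\kappa$, then a large constant $R$, then a much larger constant $k$. Fix a nonzero $\chi:\Sigma\to[-1,1]$ of mean zero, and read $\chi(u_j)$ as $0$ for $j\notin[1,m]$.

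For $t\ge\kappa m$, define
$$S_r(j,t)=\sum_{0\le h<r}\ \sum_{g:\,|g-h/\mu|\le r^{0.6}}\chi(y_{t-h})\chi(u_{j-g}).$$
Let $j(t)$ be the least $j\in[0,m]$ such that $S_r(j,t)\ge\frac14pr\,\E\chi^2$ at every scale $r=R,2R,4R,\dots$ up to $\sqrt m$. If there is none, let $j(t)=0$. This guess for the position in $u$ uses only the first $t$ letters of $y$.

Let $t_h=\lceil\kappa m\rceil+h\lceil(1+\kappa)\mu k\rceil$, and let $M$ be maximal with $t_{M+1}\le(\mu-\kappa)m$. For $1\le h\le M$, let $\mc K_h$ be the set of substrings $u(j,j+k]$ with $|j-j(t_h)|\le R$, and let
$$Z_h=\sum_{w\in\mc K_h}g_w(y_{t_h+1}y_{t_h+2}\cdots).$$
Here $g_w$ comes from Lemma \ref{estimator} with accuracy $\kappa/(2R+1)$, and $Z_h=0$ if $t_h>|y|$. We say that $y$ \textit{matches} $u$ if
\begin{enumerate}
\item[(i)] $\big||y|-\mu m\big|\le\kappa m$;
\item[(ii)] along some set of at least $(1-\kappa)M$ indices $h$, the numbers $j(t_h)$ increase in steps of at least $k+2R$;
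\item[(iii)] $\sum_hZ_h\ge(1-3\kappa)M$.
\end{enumerate}

\section{Properties of Approximate Test}

\begin{lemma}\label{match}
For every $\eta>0$, the constants can be chosen so that the following hold for large $m$. A trace of $U\in\Sigma^m$ matches $U$ with probability at least $1-\eta$. For all $u\in\Sigma^m$ and all words $v$ with $d_e(u,v)>\eta m$, a trace of $v$ matches $u$ with probability at most $e^{-cm}$.
\end{lemma}

\begin{proof}
Generate the trace from an infinite i.i.d.\ sequence of operations. Let $i(t)$ count the consuming operations up to and including the $t$-th emitting one. Its increments are i.i.d.\ with mean $1/\mu$ and exponential tails. So, once $\kappa$ and $R$ are fixed, we can choose $k$ with
\begin{equation}\label{steps}
\PP\big(i(t_{h+1})-i(t_h)<k+4R\big)\le\kappa^3.
\end{equation}

\textit{Step 1: the $Z_h$ track the source.} Fix any $u$ and $v$, and let $y$ be a trace of $v$. Let $\xi_h$ indicate that $t_h\le|y|$ and that the part of $v$ after position $i(t_h)$ begins with a word of $\mc K_h$. Given the operations up to the $t_h$-th emission, the rest of $y$ is a trace of the rest of $v$. The conditional mean of $Z_h$ is therefore within $\kappa$ of $\xi_h$. Also, $Z_h$ is bounded and is determined a constant number of emissions later. Azuma's inequality, applied along the residue classes of $h$ modulo a constant, gives
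\begin{equation}\label{track}
\PP\Big(\Big|\sum_hZ_h-\sum_h\xi_h\Big|>2\kappa M\Big)\le e^{-cm}.
\end{equation}

\textit{Step 2: a distant source fails.} In this step $C$ depends only on the channel. We may assume $||v|-m|\le C\kappa m$, since otherwise (i) has probability at most $e^{-cm}$. Except with probability $e^{-cm}$, the event in \eqref{track} does not occur and the event in \eqref{steps} occurs for at most $\kappa M$ indices. Suppose that $y$ also matches $u$. Then at least $(1-7\kappa)M$ indices belong to the set in (ii), have $\xi_h=1$, and have $i(t_{h+1})-i(t_h)\ge k$. They give common substrings of length $k$ that are disjoint and in the same order in $u$ and in $v$. As $Mk\ge(1-C\kappa)m$, we get $d_e(u,v)\le C\kappa m$. For small $\kappa$ this proves the second claim.

\textit{Step 3: the true source passes.} Let the source and the candidate both be $U$, and let $\kappa m\le t\le(\mu-\kappa)m$. We may extend the source by further uniform letters, since $i(t)<m$ with probability $1-o(1)$.

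Condition on the types of the operations. Then $S_r(j,t)$ is a polynomial of degree two in independent uniform letters. It has $O(r^{1.6})$ terms. Each monomial appears at most twice and distinct monomials are uncorrelated, so its variance is $O(r^{1.6})$. By hypercontractivity \cite[Chapter 10]{odonnell}, the $L^{50}$ norm of such a polynomial is at most a constant times its $L^2$ norm. So $S_r(j,t)$ is within less than $\frac14pr\,\E\chi^2$ of its conditional mean, except with probability $Cr^{-10}$.

That mean is $\E\chi^2$ times the number of terms in which $y_{t-h}$ is a copy of $U_{j-g}$. Except with probability $Cr^{-10}$, at least $pr/2$ of the letters $y_{t-h}$ are copies, and $|i(t)-i(t-h)-h/\mu|\le r^{0.6}$ for all $h<r$. In that case the mean is at least $\frac12pr\,\E\chi^2$ for $j=i(t)$, and it is zero for $|j-i(t)|>r$.

Use scale $r$ to exclude those $j$ with $r<|j-i(t)|\le2r$, and use the top scale, where $m\le4r^2$, to exclude all more distant $j$. For large $R$ we obtain
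$$\PP(|j(t)-i(t)|>R)\le\sum_rCr^{-8}+o(1)\le\kappa^3.$$
By this, \eqref{steps}, and Markov's inequality, with probability at least $1-2\kappa^2$ there are at least $(1-\kappa)M$ indices with $|j(t_h)-i(t_h)|\le R$ and $i(t_{h+1})-i(t_h)\ge k+4R$. These indices witness (ii) and have $\xi_h=1$. By \eqref{track} and the law of large numbers, (iii) and (i) hold too, outside an event of probability $o(1)$.
\end{proof}

\begin{lemma}\label{finite}
We have $I>0$ and $\ell_*<\infty$.
\end{lemma}

\begin{proof}
Take $\eta$ small in Lemma \ref{match}. An edit ball of radius $\eta m$ around a word of length $m$ has $\sigma^{O(\eta\log(1/\eta))m}$ elements. So a trace of $U$ matches an independent uniform word with probability at most $e^{-cm}$, while it matches $U$ with probability at least $1/2$. By data processing, $I(U;Y)\ge c'm$.

By Lemma \ref{density} and \eqref{range}, all but an $e^{-cb}$ fraction of the words $v\in\Sigma^b$ have $\vis(v)\ge Ib/4$. If $\E\vis(V)\le Ib/8$, then $V$ is exceptional with probability at least $1/2$, so $b-H(V)\ge c'b$. Since $\cost(V,V_0)\ge(b-H(V))/2$, the ratio in \eqref{ellstar} is bounded.
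\end{proof}

\section{Assembly Algorithm}

Assume $\ell I>1$. Fix $\gamma>0$ with $(1-5\gamma)\ell I>1$, and then $\eta>0$ small in terms of $\gamma$, $\ep$, $\ell$, and the channel. Let
$$m=\lfloor(1-\gamma)L\rfloor,\qquad G=\lfloor\gamma m\rfloor,\qquad D=\lceil\eta m\rceil.$$
For $u\in\Sigma^m$, let $E_u$ be the set of $y$ that match $u$ and satisfy $\sigma^{|y|}W_u(y)\ge\sigma^{(I-\eta)m}$. We \textit{accept} $u$ if at least $C_0$ reads have a substring in $E_u$. The constant $C_0$ is chosen after $\eta$, and the coverage is chosen last.

For $0\le t\le4G$, write $u\to_tu'$ if $d_e(u(t,m],u'(0,m-t])\le4D$. Greedily choose a maximal set of accepted words, called \textit{markers}, such that no two distinct markers satisfy $u\to_tu'$ with $t\le G$.

For a marker $u$, find the least $t\le4G$ such that $u\to_tu'$ for some other marker $u'$. Draw an arrow from $u$ to one such $u'$, and call $u(0,t]$ the \textit{piece} of $u$. If there is no such $t$, the piece is empty and there is no arrow. Erase all arrows that share their head with another arrow, and then one arrow from each cycle. Output the pieces in order along each remaining path, one path after another.

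As $\sigma^m\le n^\ell$ and $W_u(y)$ can be computed by dynamic programming, the algorithm takes polynomial time.

\section{Analysis of Assembly Algorithm}

\begin{lemma}\label{sound}
There is $C_0$ such that, for any constant coverage, the following holds with probability $1-o(1)$. Every accepted $u$ has a location $x(u)$ with $d_e(u,X(x(u),x(u)+m])\le2D$.
\end{lemma}

\begin{proof}
For $v\in\Sigma^L$, let $h_u(v)=0$ if $v$ has a substring within distance $\eta m$ of $u$. Otherwise let $h_u(v)$ be the probability that a trace of $v$ has a substring in $E_u$.

Such a substring is emitted by a run of consecutive operations. This run is a record of a substring of $v$, or becomes one when a deletion is appended. The expected number of operations at which the run can start is $O(L)$. So Lemma \ref{match} gives $h_u(v)\le CL^2e^{-cm}$. Also, since a trace of $U$ is uniform given its length,
$$n\E h_u(U)\le CnL\sum_{y\in E_u}\sigma^{-|y|}\le CnL\sigma^{-(I-\eta)m}.$$
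Both bounds are at most $n^{-c_1}$ for some $c_1>0$. By Lemma \ref{sums}, with probability $1-o(1)$ every $h_u$ has window sum at most $L^3n^{-c_1}$.

There are fewer than $n$ reads. So a word $u$ that is not within $\eta m$ of a substring of $X$ is accepted with probability at most $(L^3n^{-c_1})^{C_0}$. Take $C_0>(\ell+1)/c_1$ and sum over $u$. Adjusting the length of a substring to $m$ costs at most $\eta m$ more edits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}(a)]
Call a position $x$ \textit{unique} if, for every $m'\in[m-4G,m]$,
$$d_e\big(X(x,x+m'],X(x',x'+m']\big)\le8D\quad\text{implies}\quad|x-x'|\le8D.$$
A violation gives $m'-4D$ equalities between letters of $X$. They form an acyclic graph, because the offset of each matched pair is within $4D$ of $x'-x$. So $x$ fails to be unique with probability at most $mn\binom m{4D}^2\sigma^{-(m-4G-4D)}$. This is at most $n^{-c}$, since $I\le1$.

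Call the multiples of $G$ in $[0,n)$ \textit{grid points}. A \textit{defect} is a position that is not unique, or a grid point $z$ such that $X(z,z+m]$ is not accepted. By Lemmas \ref{density} and \ref{match}, $W_U(E_U)\ge1/2$ with probability at least $1-2\eta-o(1)$. The expected number of reads whose window contains $(z,z+m]$ is at least $\gamma$ times the coverage. So for large constant coverage, $X(z,z+m]$ is accepted with probability at least $1-3\eta$. With probability at least $1-\ep$, the conclusion of Lemma \ref{sound} holds and the number $J$ of defects is at most $8\eta n/(\ep G)$. Assume both.

Removing the first letters of two words, or their last letters, does not increase their edit distance. Hence, for accepted $u,u'$ and $0\le t\le4G$:
\begin{enumerate}
\item[(A)] if $x(u')=x(u)+t$, then $u\to_tu'$;
\item[(B)] if $u\to_tu'$ and one of $x(u)+t$, $x(u')$ is unique, then $|x(u')-x(u)-t|\le8D$.
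\end{enumerate}
By (A), the locations of the markers are more than $G$ apart. They cut $X$ into arcs.

Call a position \textit{good} if it has no defect within distance $5G$, and call a marker good if its location is good. There are at most $11GJ$ bad positions and at most $11J$ bad markers.

If $x$ is good, some marker is located in $(x,x+4G]$. Indeed, take a grid point $z$ with $G+16D<z-x\le2G+16D$. The word $X(z,z+m]$ is accepted and is located within $8D$ of $z$. By maximality and (B), a marker is located within $G+16D$ of $z$.

Now let $u$ be a good marker and $u'$ the next marker around the circle. By (A) and (B), the arrow drawn from $u$ goes to $u'$, and the length of the piece of $u$ is within $8D$ of $x(u')-x(u)$. So this piece is within edit distance $10D$ of the arc it represents. The piece of a bad marker has length at most $4G$, and its arc contains at most $4G$ good positions. The total edit error is thus
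$$O(Dn/G+GJ)=O(\eta/\gamma+\eta/\ep)\,n.$$

Each bad marker collides with at most one arrow from a good marker. Each cycle contains a bad marker or else contains all markers. So the output separates consecutive arcs in $O(J+1)$ places. For small $\eta$ it is an $\ep$-assembly.
\end{proof}

\section{Exact Test}\label{exacttest}

From now on let $\tau=\lceil L^{0.7}\rceil$, $d=\lceil L^{0.96}\rceil$, and $L'=L-6\tau$. The \textit{core} of $u\in\Sigma^L$ is $u(3\tau,L-3\tau]$, a word of length $L'$. Fix a constant $K$. The test is built from three things:
\begin{itemize}
\item a word $u\in\Sigma^L$ whose core has no period at most $L^{0.95}$;
\item at most $K$ \textit{rivals}, which are words of length at most $3L$ not containing that core;
\item a set $A$ of words with $W_u(A)\ge L^{-2}$.
\end{itemize}

The core has a substring of length $3\lceil L^{0.95}\rceil$ with no period at most $L^{0.95}$. To see this, suppose its first substring of that length has such a period $\pi$. Take the substring ending at the first position $i$ where the core breaks the period $\pi$. If it had a period $\pi'\le L^{0.95}$, we would get $u_i=u_{i-\pi'}=u_{i-\pi'-\pi}=u_{i-\pi}$, a contradiction. Fix such a substring and call it the \textit{anchor}.

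A \textit{placement} is a way of laying the core inside a rival so that the anchor agrees with the rival. There are $O(L^{0.05})$ placements. Each placement $P$ has a mismatch, and we let $i_P$ be one nearest to the anchor. Its \textit{patch} is $u_{i_P-3\tau}\cdots u_{i_P+3\tau}$.

There is at most one $e\in[-\tau,\tau]$ such that the patch occurs in the rival at displacement $e$ from where $P$ puts it. Indeed, two such displacements would differ by some $\pi\le2\tau$, and both $u$ and the rival would have period $\pi$ on $[i_P-2\tau,i_P+2\tau]$. They agree at the position $\pi$ steps from $i_P$ towards the anchor, so they would agree at $i_P$. If this displacement exists, call it $e_P$. It is nonzero.

Mark the positions of the anchor and of all patches. Write $u=g_0w_1g_1\cdots w_rg_r$, where the $w_i$ are the maximal marked substrings. Then $r=O(L^{0.05})$ and $\sum|w_i|\le4L^{0.95}$. If each gap $g_j$ is replaced by a word of length $n_j$, then $w_i$ moves by $\sum_{j<i}(n_j-|g_j|)$. Let $D_P(n_0,\dots,n_r)$ be the movement of the patch of $P$ minus that of the anchor, and let
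$$\Pi(n_0,\dots,n_r)=\prod_{P:\ e_P\text{ exists}}(1-D_P/e_P)^2.$$

Let $\Phi(y_0,\dots,y_r)$ indicate that $||y_j|-\mu|g_j||\le L^{0.6}$ for all $j$ and that $y_0\cdots y_r$ is within edit distance $5\mu L^{0.95}$ of $A$. Take $f_{w_i}$ from Lemma \ref{estimator} with accuracy $\exp(-L^{0.1})$, and put
$$\Psi(y_0,y_1',y_1,\dots,y_r',y_r)=\Phi(y_0,\dots,y_r)\prod_if_{w_i}(y_i').$$
Let $\Delta^{(2r)}$ be $2r$ successive applications of $\Delta$, each to the last factor, and let $\Lambda_j$ be $\Lambda$ acting on the factor $y_j$. The test function is
$$\varphi(y)=\Psi\big(\Pi(\Lambda_0,\dots,\Lambda_r)\,\Delta^{(2r)}y\big).$$

\section{Properties of Exact Test}

\begin{lemma}\label{separate}
For large $L$, the function $\varphi$ is bounded by $e^d$ and vanishes outside the $d$-neighborhood of $A$. Moreover $\overline\varphi(u)\ge L^{-2}/2$. Every $v\in\Sigma^L$ has $\overline\varphi(v)\ge-L^{-10}$, and $\overline\varphi(v)\le L^{-10}$ if $v$ is a substring of a rival.
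\end{lemma}

\begin{proof}
Each term of $\varphi$ involves $O(L^{0.05})$ applications of $\Delta$ and $\Lambda$. The coefficients of $\Pi$ have total absolute value $\exp(O(L^{0.05}\log L))$. The numbers $T$ given by Lemma \ref{estimator} for $w_1,\dots,w_r$ sum to $O(L^{0.95}\log L)$. This proves the claims on size and support.

Expand $\overline\varphi(v)$ by Lemma \ref{cut}. The number of factorizations of $v$ into $2r+1$ words, times the largest value of $\Pi$ on them, is at most $\exp(L^{0.06})$. So, with an error of at most $\exp(-L^{0.09})$,
$$\overline\varphi(v)\approx\sum_{v=v_0w_1v_1\cdots w_rv_r}\Pi(|v_0|,\dots,|v_r|)\ \E\Phi(Y_0,\dots,Y_r),$$
where the $Y_j$ are independent traces of the $v_j$. All terms are nonnegative, which gives $\overline\varphi(v)\ge-L^{-10}$.

For $v=u$, the term with $v_j=g_j$ has $\Pi=1$. Interleaving the $Y_j$ with traces of the $w_i$ gives a trace of $u$. So in this term $\E\Phi\ge W_u(A)-\exp(-cL^{0.2})$.

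Finally, let $v$ lie in a rival. If $||v_j|-|g_j||>2L^{0.6}/\mu$ for some $j$, then $\E\Phi\le\exp(-cL^{0.2})$, and all such terms together are negligible. In any other term, each $w_i$ has moved by at most $\tau/2$. The position of the anchor then defines a placement $P$, and the patch of $P$ occurs at displacement $D_P\in[-\tau,\tau]$. Hence $D_P=e_P$ and $\Pi=0$.
\end{proof}

Since $\varphi$ lives on a neighborhood of $A$, we need to know that $\beta_L$ changes slowly under edits.

\begin{lemma}\label{lipschitz}
Let $d_e(y,y')=1$. Suppose both words have length at most $2\mu L$, and at most $L$ if $a=0$. Then $\beta_L(y,\theta)\le CL^4\beta_L(y',\theta)$ for all $\theta>0$.
\end{lemma}

\begin{proof}
We turn each record that consumes $L$ letters and emits $y$ into one that consumes $L$ letters and emits $y'$. To remove an output letter, drop its operation if that is an insertion, and otherwise make the operation a deletion. To add an output letter, add a copy operation. One source letter must then be removed. If $a>0$, take the first consuming operation, drop it if it is a deletion, and otherwise make it an insertion. If $a=0$, there is a deletion because $|y'|\le L$, and we drop it.

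The weight falls by at most a constant factor, the source changes by at most two edits, and each record has $O(L^2)$ preimages. So $W_v(y)\le CL^2\sum_{v'}W_{v'}(y')$, where $v'$ runs over the $O(L^2)$ words of length $L$ within distance $2$ of $v$. Apply the subadditive function $\min\{1,\cdot/\theta\}$ and average over $v$.
\end{proof}

\section{Reconstruction Algorithm}

Assume $\ell>\max\{2,\ell_*\}$, and fix $\delta>0$ with $\ell>(1+6\delta)\ell_*$. Call a word \textit{faint} if it is a substring of some $u\in\Sigma^L$ with $\vis(u)<(1+5\delta)\log n$. Call a word of length at most $L$ \textit{visible} if it is not faint.

Let $u\in\Sigma^L$ be visible. By \eqref{range}, its trace $Y$ satisfies $\beta_L(Y,W_u(Y))\le n^{-1-4\delta}$ with probability at least $\delta/\ell$. Discard the traces whose length is not within $L^{0.6}$ of $\mu L$. The others have $W_u(Y)\ge\sigma^{-CL}$. By pigeonholing, we can fix $\theta_u>0$ and a set $A_u$ of these traces with $W_u(A_u)\ge c/L$ and
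$$\theta_u\le W_u(y)\le2\theta_u,\qquad\beta_L(y,\theta_u)\le2n^{-1-4\delta}\qquad\text{for all }y\in A_u.$$
Let $B_u$ be the $2d$-neighborhood of $A_u$, and for $v\in\Sigma^L$ let
$$\omega_u(v)=\sum_{y\in B_u}\min\{\theta_u,W_v(y)\}.$$
An edit ball of radius $2d$ here has $n^{o(1)}$ elements, so $|B_u|\le n^{o(1)}/\theta_u$. Note that $\mu<1$ when $a=0$. By Lemma \ref{lipschitz},
\begin{equation}\label{meanoverlap}
\E\,\omega_u(U)=\theta_u\sum_{y\in B_u}\beta_L(y,\theta_u)\le n^{-1-2\delta}.
\end{equation}
Say that $v$ \textit{resembles} $u$ if $\omega_u(v)>n^{-\delta}$. In particular, $u$ resembles itself.

Let $\mc C(X)$ be the set of visible words of length $L'$ that occur in $X$. An interval of $X$ is \textit{bridged} if an occurrence of a word of $\mc C(X)$ contains it together with one more letter on each side. We allow empty intervals, meaning gaps between adjacent letters. Call a circular string \textit{regular} if:
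\begin{enumerate}
\item[(R1)] no word of length $L-d$ occurs in it twice;
\item[(R2)] no two distinct unbridged intervals of length less than $L'$ spell the same word;
\item[(R3)] for each visible $u\in\Sigma^L$, fewer than $K=\lceil(\ell+1)/\delta\rceil$ pairwise disjoint windows resemble $u$, and the sum of $\omega_u$ over the windows not resembling $u$ is at most $L^3n^{-\delta}$.
\end{enumerate}
The algorithm outputs a regular string that maximizes the likelihood of the reads.

\section{Analysis of Reconstruction Algorithm}

\begin{lemma}\label{regular}
The string $X$ is regular with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Two distinct intervals of length $k\le L$ spell the same word with probability $\sigma^{-k}$, even if they overlap. Since $\ell>2$, this gives (R1). By \eqref{meanoverlap}, a window resembles $u$ with probability at most $n^{-1-\delta}$. So (R3) follows from Lemma \ref{sums} and a union bound over $u$.

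For (R2), by (R1) it is enough to treat lengths $k\le L'-2$. For $w\in\Sigma^k$, let $P_+(w)$ and $P_-(w)$ be the probabilities that $wF$ and $Fw$ are faint, where $F$ is uniform of length $L'-1-k$. We claim that, for large $n$ and all such $k$,
\begin{equation}\label{four}
Z_\pm:=\sum_w\sigma^{-2k}P_\pm(w)^4\le n^{-2-2\delta}.
\end{equation}
Suppose this fails for $Z_+$. Choose $w$ with probability proportional to $P_+(w)^4$, and then $F$ uniformly subject to $wF$ being faint. Then
$$2k-H(w)+4\big(|F|-H(F\mid w)\big)=-\log Z_+<(2+2\delta)\log n.$$
Extend $wF$ to a word $V\in\Sigma^L$ with $\vis(V)<(1+5\delta)\log n$, and let $V_0$ be its prefix of length $k$. Each of $V$ and $wF$ is determined by the other and $O(\tau)$ further letters, and the same is true of $V_0$ and $w$. So $\cost(V,V_0)\le(1+\delta)\log n+O(\tau)$. The ratio in \eqref{ellstar}, with $b=L$, is then at least $\ell/(1+5\delta)-o(1)$. This is impossible for large $n$. The argument for $Z_-$ uses suffixes.

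If an interval spelling $w$ is unbridged, its extensions to length $L'-1$ on the left and on the right are both faint. For two intervals starting more than $2L$ apart, the probability of violating (R2) is therefore at most
$$\sum_w\sigma^{-2k}P_-(w)^2P_+(w)^2\le\sqrt{Z_-Z_+}\le n^{-2-2\delta}.$$
For two closer intervals, use only the left extension of the first and the right extension of the second. The probability is at most $\sigma^{-k}\max_wP_-(w)P_+(w)$, which is at most $n^{-1-\delta}$ by \eqref{four}. There are $O(n^2L)$ pairs of the first kind and $O(nL^2)$ of the second.
\end{proof}

\begin{lemma}\label{determined}
If $X$ and $X'$ are regular and $\mc C(X)=\mc C(X')$, then $X'$ is a rotation of $X$.
\end{lemma}

\begin{proof}
Each word of $\mc C(X)$ occurs once in $X$. These occurrences cover $X$, since an uncovered letter would lie between two unbridged empty intervals. A \textit{link} of $X$ is a triple $(v,v',k)$, where $v'$ is the next word of $\mc C(X)$ after $v$ and they overlap in $k\in[0,L')$ letters. The links determine $X$ up to rotation.

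If the two sets of links differ, choose $(v,v',k)$ in their symmetric difference with $k$ maximal. Say it is a link of $X'$. By maximality, the links of $X$ leaving $v$ and entering $v'$ have overlaps at most $k$. So in $X$, the last $k$ letters of $v$ and the first $k$ letters of $v'$ form unbridged intervals. They spell the same word, so by (R2) they are the same interval. Then $(v,v',k)$ is a link of $X$ too, a contradiction.
\end{proof}

Let $F_X$ be the sum of $W_v$ over the windows $v$ of $X$, so that a read has law $F_X/n$. Put
$$\mc H(X,X')=\sum_y\big(\sqrt{F_X(y)}-\sqrt{F_{X'}(y)}\big)^2.$$

\begin{lemma}\label{hellinger}
If $X$ and $X'$ are regular, then $\mc H(X,X')\ge e^{-3d}\,|\mc C(X)\setminus\mc C(X')|$.
\end{lemma}

\begin{proof}
Let $u$ be a window of $X$ whose core is in $\mc C(X)\setminus\mc C(X')$. Then $u$ is visible. Let $F^0$ be the sum of $W_v$ over the windows of $X$ and of $X'$ that do not resemble $u$. By (R3),
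\begin{equation}\label{background}
\sum_{y\in B_u}\min\{\theta_u,F^0(y)\}\le2L^3n^{-\delta}.
\end{equation}
Call $y\in B_u$ \textit{crowded} if $F^0(y)\ge\theta_u$. There are at most $2L^3n^{-\delta}/\theta_u$ crowded words. Remove their $2d$-neighborhood from $A_u$ and call the remainder $A$. We have removed $W_u$-mass at most $n^{-\delta+o(1)}$, so $W_u(A)\ge L^{-2}$. Let $S_u$ be the $d$-neighborhood of $A$. It contains no crowded word, so $F^0(S_u)\le2L^3n^{-\delta}$ by \eqref{background}.

By (R3), each of the two strings has at most $2KL$ windows resembling $u$. Those of $X'$ lie in at most $K$ substrings of $X'$ of length $3L$, which we take as the rivals. By (R1), the core of $u$ has no period at most $L^{0.95}$. Lemma \ref{separate} now gives $\varphi$ supported on $S_u$ with
$$\sum_y\varphi(y)\big(F_X(y)-F_{X'}(y)\big)\ge\tfrac12L^{-2}-4KL^{-9}-2e^dL^3n^{-\delta}\ge L^{-3}.$$
Since $|\varphi|\le e^d$ and $(F_X+F_{X'})(S_u)\le4KL+1$, Cauchy--Schwarz shows that $S_u$ contributes at least $ce^{-2d}L^{-7}$ to $\mc H(X,X')$.

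It remains to bound the overlaps of the sets $S_u$. Given $y$, choose $u$ with $y\in S_u$ and $\theta_u$ minimal. If also $y\in S_{u'}$, then some $y'\in A_{u'}$ is within distance $2d$ of the set $A$ built for $u$. So $y'$ lies in $B_u$ and is not crowded. But $W_{u'}(y')\ge\theta_{u'}\ge\theta_u$, so $u'$ must resemble $u$. Hence $y$ lies in at most $2KL$ of the sets, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(a)]
By Lemma \ref{regular} we may fix a regular $X$. Suppose $X'$ is regular and the symmetric difference of $\mc C(X)$ and $\mc C(X')$ has size $j$. By Lemma \ref{hellinger}, applied in both directions, $\mc H(X,X')\ge je^{-3d}/2$. The probability that the reads are at least as likely under $X'$ as under $X$ is at most
$$\Big(1-\frac{\mc H(X,X')}{2n}\Big)^N\le\exp\Big(-\frac{jNe^{-3d}}{4n}\Big).$$
By Lemma \ref{determined}, there are at most $\sigma^{Lj}$ such $X'$ up to rotation, and $j=0$ only for rotations of $X$. At the stated coverage $Ne^{-3d}/n\ge L^2$, so the sum over $j\ge1$ tends to zero.
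\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{approx}(b)]
Let $Y$ be one read, let $Q$ be its unconditional law, and let $M=\lfloor n/L\rfloor$. The class of its window is independent of $X$, so revealing the class can only increase $I(X;Y)$. Let $U$ be the window that was read. Averaging over the other windows of its class, by Jensen's inequality,
$$I(X;Y)\le\frac{L^2}n+\E\log\Big(1+\frac{W_U(Y)}{MQ(Y)}\Big).$$
We have $Q(y)=\sigma^{-|y|}\PP(|Y|=|y|)$. For fixed $\eta>0$, the lengths of probability below $n^{-\eta}$ have total probability at most $n^{-c}$. As $\ell I<1$, Lemma \ref{density} shows that the fraction above is at most $n^{-c}$, except with probability $n^{-c}$. It is always at most $\sigma^L$. So $I(X;Y)\le n^{-c'}$ for some $c'>0$.

The reads are independent given $X$. At coverage $n^{c'/2}$, their mutual information with $X$ is therefore $o(n)$. A given word is an $\ep$-assembly of at most $\sigma^{O(\ep\log(1/\ep))n}\,n^{2\ep n/\log n}$ strings: specify the edits, and then the length and position of each arc. For small $\ep$ this is at most $\sigma^{n/2}$, and Fano's inequality finishes the proof.
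\end{proof}

For Theorem \ref{exact}(b), suppose first that $2\le\ell<\ell_*$. There is a new constant $\delta>0$ such that, for arbitrarily large $b$, some pair $(V,V_0)$ satisfies
$$\max\{\E\vis(V),\cost(V,V_0)\}\le(1-3\delta)b/\ell.$$
Fix such a pair with $b$ large, and let $V_1$ be the rest of $V$. Since $\cost(V,V_0)\ge|V_0|/2$, the word $V_1$ is nonempty. Let $m=\lfloor L/b\rfloor$.

Let $\mc W$ consist of the concatenations of $m$ possible values of $V_0$ in which each value $x$ appears $m\PP(V_0=x)\pm m^{2/3}$ times. Let $\mc F$ consist of the concatenations of $m+b$ possible values of $V_1$ in which, for every $j$, each value $x$ appears $j\PP(V_1=x)\pm m^{2/3}$ times among the first $j$ blocks. Independent samples lie in these sets with high probability, so
$$|\mc W|\ge\sigma^{mH(V_0)-o(L)},\qquad|\mc F|\ge\sigma^{mH(V_1)-o(L)}\ge\sigma^{mH(V\mid V_0)-o(L)}.$$
A \textit{trap} with \textit{label} $w\in\mc W$ is a word $FwF'$ with $F,F'\in\mc F$. It has length at most $3L$, and $|Fw|\ge L$.

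\begin{lemma}\label{hidden}
Let $v$ be a substring of length $L$ of a trap that contains the whole label, and let $Y$ be a trace of $v$. With probability at least $1-n^{-c}$, we have $\beta_L(Y,W_v(Y))\ge n^{-1+\delta}$.
\end{lemma}

\begin{proof}
The word $v$ consists of $m$ blocks of type $V_0$, $m+O(1)$ blocks of type $V_1$, and at most two partial blocks. Pair blocks of the two types so that each value $x$ of $V$ is formed $m\PP(V=x)-O(m^{2/3})$ times. This leaves $o(L)$ letters unpaired. Let $v^j\in\Sigma^b$ be the word formed by the $j$-th pair. Let $Y^j$ be the concatenation, in the same order, of the parts of $Y$ that its two blocks emit. The $Y^j$ are independent traces of the $v^j$. Let $\Omega$ be the product of the probabilities of the outputs of the unpaired blocks. By Lemma \ref{split}, with probability at least $1-n^{-c}$,
$$W_v(Y)\le(Cb)^{3m}\,\Omega\prod_jW_{v^j}(Y^j),$$
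where $C$ depends only on the channel.

Take any words $u^j\in\Sigma^b$. We can cut $u^j$ in two so that its parts emit the two parts of $Y^j$ with probability at least $W_{u^j}(Y^j)/(b+1)$. Substitute these parts for the blocks of the $j$-th pair. This turns $v$ into a word $u\in\Sigma^L$ with
$$W_u(Y)\ge(b+1)^{-m}\,\Omega\prod_jW_{u^j}(Y^j).$$
Each $u$ arises from at most $(b+1)^m$ sequences $(u^j)$. Using $\min\{1,\prod t_j\}\ge\prod\min\{1,t_j\}$ and summing over these sequences, we get
$$\beta_L(Y,W_v(Y))\ge\sigma^{-o(L)}(Cb)^{-5m}\prod_j\beta_b(Y^j,W_{v^j}(Y^j)).$$
For large $b$ we have $(Cb)^{5m}\le n^\delta$. The negative logarithms of the factors in the product are independent and lie in $[0,b]$. Their means sum to at most $(1-3\delta)\log n+o(L)$. Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(b)]
If $\ell\ge2$, use the traps above. If $\ell<2$, instead let $\mc W=\Sigma^L$ and let $\mc F$ contain only the empty word.

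Mark out $M=\lfloor n/3L\rfloor$ consecutive slots of length $3L$. Let $\rho$ be the probability that a slot begins with a trap with a given label, and let $\lambda=|\mc W|(M\rho)^2$. Then $\lambda\to\infty$. This is immediate if $\ell<2$, and otherwise
$$\log\lambda\ge2\log n-2m\cost(V,V_0)-o(L)\ge5\delta\log n.$$

\textit{Step 1: planting traps.} Fix an integer $R$. Choose $4R$ slots uniformly, and divide them in increasing order into $R$ groups of four. In each group, join the first slot to the third and the second to the fourth. Let $X^0$ be uniform, conditioned on joined slots beginning with traps that have the same label.

We claim that the law of $X^0$ is within $o(1)$ of uniform in total variation. The second moment of its density is an average over two independent choices of slots. The union of the two matchings consists of paths and cycles, where a double edge counts as a cycle. Disjoint choices contribute at most $1$ in total. Each of the boundedly many other intersection patterns contributes at most a constant times
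$$\prod_{\text{components}}|\mc W|^{1-e}(M\rho)^{j-2e},$$
where $j$ and $e$ count the slots and edges of a component. The factor is $1$ for a single edge, at most $\lambda^{(1-e)/2}$ for a path, and at most $\lambda^{-e/2}$ for a cycle. So the second moment is $1+o(1)$, which proves the claim.

\textit{Step 2: rearranging.} Cut $X^0$ at the start of each planted label. For $1\le i\le R$, obtain $X^i$ by exchanging two arcs in the $i$-th group: the arc from the first cut to the second, and the arc from the third cut to the fourth. This permutes the gaps between the chosen slots and takes traps to traps, so $X^i$ has the same law as $X^0$.

With probability $1-o(1)$, all arcs are longer than $\sqrt n$ and none of these strings has a repeat of that length. The cyclic orders of the arcs differ, so no two of $X^0,\dots,X^R$ are then rotations of each other.

\textit{Step 3: the reads barely change.} Each arc is followed by the same label before and after an exchange. So $X^0$ and $X^i$ have the same windows, apart from a list $\mc D$ of $O(L)$ windows that contain a whole planted label. If $\ell<2$, these windows are the labels themselves, and $F_{X^0}=F_{X^i}$.

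If $\ell\ge2$, let $F^0$ be the sum of $W_v$ over the first windows of the unchosen slots. These windows are uniform, independent of each other and of the traps, and common to both strings. By Cauchy--Schwarz,
$$\mc H(X^0,X^i)\le\sum_y\frac{(F_{X^0}(y)-F_{X^i}(y))^2}{F_{X^0}(y)+F_{X^i}(y)}\le|\mc D|\sum_{v\in\mc D}\sum_yW_v(y)\min\Big\{1,\frac{W_v(y)}{F^0(y)}\Big\}.$$
Suppose $\beta_L(y,W_v(y))\ge n^{-1+\delta}$. Then $F^0(y)/W_v(y)$ dominates a sum of independent variables in $[0,1]$ with total mean at least $n^\delta/4L$. So it exceeds $n^{\delta/2}$, except with probability $n^{-c}$. By Lemma \ref{hidden}, $\E\mc H(X^0,X^i)\le n^{-c'}$ for some $c'>0$.

The total variation distance between the laws of $N$ reads of $X^0$ and of $X^i$ is at most $(N\mc H(X^0,X^i)/n)^{1/2}$. At coverage $n^{c'/2}$, its expectation tends to zero. So the success probabilities of any algorithm on $X^0,\dots,X^R$ sum to at most $1+o(1)$. By Steps 1 and 2, each is within $o(1)$ of its success probability on a uniform string. That probability is thus at most $1/(R+1)+o(1)$, and $R$ was arbitrary.
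\end{proof}

\section{An Application to the DNA Alphabet}\label{dna}

\begin{corollary}
Consider the deletion channel on four letters with $0<q\le0.17$. If $\ell>2$, then coverage $n^{o(1)}$ suffices to recover $X$ up to rotation with probability $1-o(1)$. If $\ell<2$, no coverage suffices.
\end{corollary}

\begin{proof}
Let $h(q)=-q\log q-(1-q)\log(1-q)$, with logarithms to base $4$. A trace $Y$ of $v\in\Sigma^b$ is determined by the set of deleted positions. So, by \eqref{range},
$$\vis(v)\ge\E|Y|-H(Y)\ge(1-q-h(q))\,b.$$
For $q\le0.17$ we have $h(q)<0.33$, so $\vis(v)\ge b/2$ for every $v$. Hence $\ell_*\le2$, and Theorem \ref{exact}(a) gives the first claim. For $\ell<2$, the strings $X^0,\dots,X^R$ in the proof of Theorem \ref{exact}(b) have identical read distributions, which gives the second.
\end{proof}

\end{document}
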